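# Nested Bandits with Hidden Similarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Similar alternatives make an adversarial bandit problem easier, but existing guarantees require the learner to be told which alternatives are similar. We remove this requirement and determine the price of doing so. The learner plays two of $n$ alternatives per round, pays their average loss, and observes only the difference of the two losses. We give a polynomial-time algorithm that receives no structural information and whose regret is controlled by the similarities of the loss sequence in hindsight. These similarities need not be nested and need not hold in every round. On a hidden hierarchy with $n_{\rm eff}$ effective alternatives, the regret after $T$ rounds is $\tilde O(\sqrt{n_{\rm eff}(T+n^2)})$. Matching lower bounds determine the minimax regret, up to logarithmic factors, for every profile of class diameters and every $T\ge n$. Once $T\ge n^2$, the algorithm is near-optimal for all similarity metrics at once, even against learners that know the metric.

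## 1. Introduction

A newcomer to a city can get to work on any of $n$ bus lines, which she knows only by their numbers. The lines run along just $k$ corridors, so each morning there are only $k$ distinct travel times. With a map, she would face a $k$-armed bandit, and her regret after $T$ days would be of order $\sqrt{kT}$. Without a map, one trip per day tells her nothing about which lines go together, and her regret can be of order $\sqrt{nT}$. Now suppose that she and a colleague take one line each and compare arrival times. Can they do without the map?

This is a version of the red bus / blue bus problem, which Martin, Mertikopoulos, Rahier and Zenati [1] brought to online learning. Their learner is given a hierarchy of similarity classes and observes the contribution of each class to its loss. Its regret then depends on an effective number of alternatives $n_{\rm eff}$ instead of $n$. They ask what can be done when attributes are not nested. Eldowa, Rahier, Cablant, Mertikopoulos and Gaillard [2] later showed that two plays per round can replace the class-by-class feedback, while one play cannot. Both papers take the hierarchy as an input.

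Learning the hierarchy raises three difficulties. Alternatives that have agreed so far may diverge at any time. Every comparison must be paid for, even if it involves poor alternatives. Finally, each round reveals only one of about $n^2/2$ pairwise differences.

**Our contributions.** We introduce an algorithm, *self-nesting online weights* (SNOW), whose only inputs are $n$ and $T$. Against every loss sequence, its expected regret is $\tilde O(\sqrt{V+\Pi})$. Here $V/T$ is an effective number of alternatives computed from the losses in hindsight, and $\Pi$ is the price of discovering the similarities.

Both terms are necessary. Suppose that, for each $k$, the alternatives can be split into $k$ unknown classes within which losses differ by at most $\rho_k$, where $\rho_1=1$. For $T\ge n$, we prove that the minimax regret is
$$
\tilde\Theta\Big(\max_{k}\ \rho_k\sqrt{\min\{k(T+n^2),\ nT\}}\Big).
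$$
For the commuters above, with $k\ge2$, this gives three regimes:

| Horizon | Minimax regret, up to logarithms |
|---|---|
| $n\le T\le nk$ | $\sqrt{nT}$, as if there were no similarities |
| $nk\le T\le n^2$ | $n\sqrt k$ |
| $T\ge n^2$ | $\sqrt{kT}$, as if they had the map |

The guarantee covers arbitrary similarity metrics. It therefore also answers the metric form of the question in [1] under two-point feedback.

**Related work.** The closest results are those of [1, 2]. We use the protocol of [2] and its two-point version of the nested estimator of [1]. Eldowa and Gaillard [3] study a contextual extension, again with known structure. Cesa-Bianchi and Shamir [4] exploit similarities supplied as side information. Thune and Seldin [5] adapt to an unknown overall range of the losses using a free second observation, which corresponds to a single class. Gerchinovitz and Lattimore [6] show that such adaptation is impossible with one observation.

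Under full information, where all pairwise differences are visible, adaptation to hidden clusters is known [7, 8]. Latent-cluster bandits such as [9] concern groups of users with stochastic rewards. We know of no earlier adversarial bound that adapts to an unknown partition, hierarchy or metric with a bounded number of observations per round.

Several of our tools have precedents. We select representatives by random ranks [10] and predict at random from a shrinking set of hypotheses [11]. Our weights follow Prod with several learning rates [12, 13], with an injection of mass as in fixed share [14]. Monitoring discarded alternatives at a reduced rate, and exploiting negative regret against them, goes back to best-of-both-worlds algorithms [15, 16]. The new ingredients are the rule that learns the tree (Section 3.2) and the argument that pays for all comparisons (Appendix C).

## 2. The model

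### 2.1. Classes and their diameters

Let $\mathcal A$ be a set of $n\ge2$ alternatives. Let $f\ge0$ be a symmetric function on pairs with $f(a,a)=0$. We define
$$
\operatorname{diam}_k(f)=\min_{\mathcal S}\ \max_{S\in\mathcal S}\ \max_{a,b\in S}f(a,b),
$$
where $\mathcal S$ ranges over partitions of $\mathcal A$ into at most $k$ classes. This quantity is nonincreasing in $k$ and vanishes at $k=n$. Optimal partitions for different $k$ need not be nested.

### 2.2. The loss model

The losses $c_1,\dots,c_T\in[0,1]^{\mathcal A}$ are arbitrary and fixed in advance. We compare two alternatives through
$$
d_\infty(a,b)=\max_t|c_t(a)-c_t(b)|,\qquad d_2(a,b)^2=\sum_t\big(c_t(a)-c_t(b)\big)^2,
$$
$$
N_\varepsilon(a,b)=\#\{t:|c_t(a)-c_t(b)|>\varepsilon\}.
$$
Write $D_k=\operatorname{diam}_k(d_2)$. Our bounds involve the quantities
$$
V=\sum_{k=1}^n D_k^2,\qquad
\Pi=\sup_{0<\varepsilon\le1}\ \varepsilon^2\min_{1\le k\le n}\big\{n^2k+n\operatorname{diam}_k(N_\varepsilon)\big\}.
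$$
Taking $\varepsilon=1$ for the lower bound, and using $\varepsilon^2N_\varepsilon\le d_2^2$ for the upper bound, gives
$$
n^2\le\Pi\le\min_k\{n^2k+nD_k^2\}. \tag{1}
$$

**Example 1.** Consider the model of [1] with $n_\ell$ classes at level $\ell=0,\dots,L$. Suppose that level-$\ell$ increments lie in $[0,R_\ell]$, where $\sum_{\ell=1}^L R_\ell=1$. The effective number of alternatives is then given by $\sqrt{n_{\rm eff}}=\sum_{\ell=1}^L R_\ell\sqrt{n_\ell}\ge1$. For $n_{\ell-1}\le k<n_\ell$, the partition at level $\ell-1$ shows that
$$
\sqrt k\,\operatorname{diam}_k(d_\infty)\le\sqrt{n_\ell}\,(R_\ell+\dots+R_L)\le\sqrt{n_{\rm eff}}. \tag{2}
$$

### 2.3. Sequence of events

In round $t$, the learner selects $a_t,b_t\in\mathcal A$, possibly equal. It pays their average loss and observes $c_t(a_t)-c_t(b_t)$. Its regret is
$$
\operatorname{Reg}(T)=\sum_{t=1}^T\frac{c_t(a_t)+c_t(b_t)}2-\min_{a}\sum_{t=1}^Tc_t(a).
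$$

**Remark 1.** The second play is needed even with only two hidden classes. In the standard $\Omega(\sqrt{nT})$ instance [17], all alternatives but one have fair coins as losses. Making these coins identical does not change the law of the feedback if only one loss is observed per round.

We assume $T\ge n$ throughout, since otherwise $\operatorname{Reg}(T)\le n\le\sqrt\Pi$. Set
$$
\Lambda=\lceil12\log(nT)\rceil .
$$
Then $\Lambda\ge17$ and $2^\Lambda\ge nT$. Also, $\Lambda$ exceeds both $1+\log_2n$ and $\sum_{m\le n}1/m$. The symbols $\tilde O$ and $\tilde\Theta$ hide absolute constants and fixed powers of $\Lambda$.

## 3. The self-nesting online weights algorithm

### 3.1. Phases and tiers

The algorithm runs in phases. Each phase has an accuracy parameter $\Delta\ge800\Lambda n$ and starts afresh. We number the rounds of a phase from $1$.

A phase has *tiers* $i=0,\dots,\Lambda$, with parameters
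$$
\Delta_i=2^i\Delta,\qquad \beta_i=\frac{2^{-i}}{80},\qquad \gamma_i=\frac{\beta_i}{5\Lambda}.
$$
Tier $i$ is called with probability $\beta_i$ in each round. It tracks the cumulative losses of a set $\mathcal B^i_t$ of alternatives to accuracy roughly $\Delta_i$. These sets shrink with time and satisfy
$$
\mathcal B^0_t\subseteq\dots\subseteq\mathcal B_t^\Lambda=\mathcal A.
$$
A tier with an empty set does nothing. In most rounds, the learner plays from a mixed strategy $x_t$ built from the tiers' estimates.

The next two subsections describe one tier, and we omit its index.

### 3.2. Growing a tree

At the start of the phase, the tier draws a uniformly random bijection $r\colon\mathcal A\to\{1,\dots,n\}$, called its *ranking*. In each round, it makes the following query with the stated overall probability.

* **Probe.** For $u,y\in\mathcal B_t$, play $(u,y)$ with probability $\mu(y)=\gamma/(n\,r(y))$.

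For each scale $\varepsilon_j=2^{-j}$, $j=1,\dots,\Lambda$, it keeps the counters
$$
X^j_t(u,y)=\frac{\varepsilon_j^2}{\mu(y)}\Big(1+\#\{s<t:\ (u,y)\text{ was probed in round }s\text{ and }|c_s(u)-c_s(y)|>\varepsilon_j\}\Big).
$$
A small counter indicates that $u$ and $y$ rarely differ at scale $\varepsilon_j$. We link two alternatives when, at every scale, they both have a small counter with some common witness $y$. They need never have been compared with each other.

Formally, the eligible parents of $a\in\mathcal B_t$ are
$$
\mathcal P_t(a)=\{b\in\mathcal B_t:r(b)\le r(a)/2\}.
$$
A *candidate for $a$ with budget $K$* is a tuple $(b,y_1,\dots,y_\Lambda)\in\mathcal P_t(a)\times(\mathcal B_t)^\Lambda$ such that
$$
X_t^j(a,y_j)\le K\quad\text{and}\quad X_t^j(b,y_j)\le K\qquad\text{for all }j.
$$
The tier draws a spanning tree $\mathcal T_t$ of $\mathcal B_t$ as follows.

1. The root is the element of $\mathcal B_t$ with the smallest rank.
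2. Every other $a$ with $\mathcal P_t(a)=\varnothing$ is attached to the root.
3. If $\mathcal P_t(a)\ne\varnothing$, let $K_t(a)$ be the smallest budget in $\{1,2,4,\dots\}$ for which $a$ has a candidate. Draw one such candidate uniformly at random, and attach $a$ to its first entry.

Along a path to the root, the rank at least halves at every step except possibly the last. Hence $\mathcal T_t$ has depth at most $\Lambda$. We measure the quality of the tree by
$$
W_t=\sum_{\{a,b\}\text{ an edge of }\mathcal T_t}\big(c_t(a)-c_t(b)\big)^2 .
$$

In step 3, the probability of choosing $b$ is proportional to the product over $j$ of the number of admissible $y_j$. The tree can therefore be drawn with $\tilde O(n^3)$ arithmetic operations.

### 3.3. The nested estimator

List $\mathcal B_t$ in the depth-first preorder of $\mathcal T_t$. For $\ell=0,\dots,\Lambda$, cut the list into consecutive blocks of $2^{\Lambda-\ell}$ elements, with the last block possibly shorter. This gives nested partitions $\mathcal S_0=\{\mathcal B_t\},\mathcal S_1,\dots,\mathcal S_\Lambda$. Each class has at most two children, and $\mathcal S_\Lambda$ consists of singletons. Let $S_\ell(a)$ be the class of $a$ in $\mathcal S_\ell$.

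The tier maintains numbers $\lambda_t(a)\ge1/n$ with $\sum_{a\in\mathcal A}\lambda_t(a)\le2$. For $a\in\mathcal B_t$, it sets
$$
q_t(a)=\lambda_t(a)+\frac1{\Lambda|\mathcal B_t|},
$$
and we write $q_t(S)=\sum_{a\in S}q_t(a)$. There are two further kinds of query.

* **Nested query.** For $1\le\ell\le\Lambda$, $u\in\mathcal B_t$ and $v\in S_{\ell-1}(u)$, play $(u,v)$ with probability $\gamma\,q_t(u)q_t(v)/q_t(S_{\ell-1}(u))$, and set
$$
z_t(a)=\frac{\mathbb 1\{a\in S_\ell(u)\}}{\gamma\,q_t(S_\ell(u))}\big(c_t(u)-c_t(v)\big).
$$
* **Baseline query.** For $u\in\mathcal B_t$, with probability $\gamma\,q_t(u)$, draw $v\sim x_t$, play $(u,v)$, and set
$$
\zeta_t=\frac{c_t(u)-c_t(v)}{\gamma\,q_t(\mathcal B_t)}.
$$

The estimates $z_t$ and $\zeta_t$ are zero unless the corresponding query is made. Since $q_t(\mathcal B_t)\le3$, the three kinds of query have total probability at most $\gamma(\Lambda+3\Lambda+3)\le\beta$.

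For $a\in\mathcal B_t$, put $\hat g_t(a)=z_t(a)+\zeta_t$. For $a\notin\mathcal B_t$, put $z_t(a)=\hat g_t(a)=0$. The quantity being estimated is
$$
g_t(a)=c_t(a)-\langle x_t,c_t\rangle .
$$
Finally, let $\operatorname{osc}_t(S)=\max_{a,b\in S}|c_t(a)-c_t(b)|$.

**Proposition 1.** *Conditionally on the past and on $\mathcal T_t$, all $a,b\in\mathcal B_t$ satisfy*
$$
\mathbb E[z_t(a)-z_t(b)]=c_t(a)-c_t(b),\qquad \mathbb E[\hat g_t(a)]=g_t(a).
$$
*Moreover, $|z_t(a)|$, $|\zeta_t|$ and $|\hat g_t(a)|$ are at most $n/\gamma_i\le\Delta_i/2$, and*
$$
\mathbb E\sum_{a\in\mathcal B_t}q_t(a)z_t(a)^2\le\frac{8\Lambda^2}{\gamma}W_t,\qquad
\mathbb E[\zeta_t^2]\le\frac\Lambda\gamma\operatorname{osc}_t(\mathcal A)^2 .
$$

The proof is in Appendix B.

### 3.4. The algorithm

**Algorithm 1 (SNOW).** Begin with $\Delta=800\Lambda n$. At the start of each phase, every tier draws a new ranking, resets its counters, and sets $\mathcal B^i_1=\mathcal A$, $\lambda^i_1\equiv1/n$ and $w^i_1\equiv1$. Round $t$ proceeds as follows.

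1. Define the mixed strategy $x_t(a)\propto\sum_{i:\,a\in\mathcal B^i_t}w^i_t(a)/\Delta_i$.
2. Each tier draws its tree.
3. Call at most one tier, choosing tier $i$ with probability $\beta_i$. The called tier makes each of its queries with the probability listed above divided by $\beta_i$. If no query is made, draw $a\sim x_t$ and play $(a,a)$.
4. Update the counters. For all $i$ and all $a\in\mathcal A$, set
$$
\lambda^i_{t+1}(a)=\lambda^i_t(a)\Big(1+\frac{z^i_t(a)^2}{\Delta_i^2}\Big),\qquad
w^i_{t+1}(a)=1+w^i_t(a)\Big(1-\frac{\hat g^i_t(a)}{\Delta_i}\Big).
$$
5. Keep $\mathcal B^\Lambda_{t+1}=\mathcal A$. For $i=\Lambda,\dots,1$, let $\mathcal B^{i-1}_{t+1}$ consist of those $a\in\mathcal B^{i-1}_t\cap\mathcal B^i_{t+1}$ for which
$$
\sum_{s\le t}z^i_s(a)\le\min_{b\in\mathcal B^i_t}\sum_{s\le t}z^i_s(b)+11\Lambda\Delta_i .
$$
6. Say that the phase *overflows* if some tier has $\sum_{a\in\mathcal A}\lambda^i_{t+1}(a)>2$ or $\sum_{s\le t}(\zeta^i_s)^2>\Delta_i^2$. In that case, double $\Delta$ and start a new phase.

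Each tier has its own source of randomness. The calls and the draws from $x_t$ use separate sources.

## 4. Analysis and results

Our main guarantee holds for every loss sequence.

**Theorem 1.** *SNOW uses $\tilde O(n^3)$ arithmetic operations per round. There is an absolute constant $C$ such that, for all $c_1,\dots,c_T\in[0,1]^{\mathcal A}$,*
$$
\mathbb E[\operatorname{Reg}(T)]\le C\Lambda^7\sqrt{V+\Pi}.
$$

The *minimax regret* of a family of loss sequences is the smallest worst-case expected regret of a learner that knows the family.

**Theorem 2.** *Let $T\ge n$.*

*(a) Let $1=\rho_1\ge\dots\ge\rho_n=0$. The sequences with $\operatorname{diam}_k(d_\infty)\le\rho_k$ for all $k$ have minimax regret*
$$
\tilde\Theta\Big(\max_k\rho_k\sqrt{\min\{k(T+n^2),\,nT\}}\Big).
$$

*(b) Let $\delta_1\ge\dots\ge\delta_n=0$ with $n\le\delta_1^2\le T$. The sequences with $D_k\le\delta_k$ for all $k$ have minimax regret*
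$$
\tilde\Theta\bigg(\sqrt{\sum\nolimits_k\delta_k^2+\min_k\{n^2k+n\delta_k^2\}}\bigg).
$$

*(c) Let $\varrho$ be any pseudometric of diameter $1$ on $\mathcal A$, and let $T\ge n^2$. The sequences with $|c_t(a)-c_t(b)|\le\varrho(a,b)$ for all $t,a,b$ have minimax regret*
$$
\tilde\Theta\Big(\max_k\operatorname{diam}_k(\varrho)\sqrt{kT}\Big).
$$

*SNOW attains all these rates without knowing the family. The lower bounds also hold for a learner that sees the losses of any two alternatives for free in each round and pays for a separately chosen alternative, about which it gets no further feedback.*

By (2) and part (a), SNOW has regret $\tilde O(\sqrt{n_{\rm eff}(T+n^2)})$ in Example 1. For $T\ge n^2$, this recovers the adversarial guarantee of [1] up to logarithms, without access to the hierarchy or the increments.

Part (c) says that, from this horizon on, knowing the metric can save only logarithmic factors. The threshold cannot be lowered polynomially: with two classes, the minimax regret is $\Theta(\sqrt T)$ if they are known and $\tilde\Theta(\sqrt T+n)$ if they are hidden.

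For a non-nested example, suppose that the alternatives have unknown positions in $[0,1]^d$ and the losses are $1$-Lipschitz in the supremum norm. Then $\operatorname{diam}_k(d_\infty)\le2k^{-1/d}$, so the regret is $\tilde O(\sqrt T+n)$ for $d\le2$. The corresponding $\sqrt T$ result in [2] uses the positions.

Our bounds concern expected regret against an oblivious adversary, and we have not optimized the constants or the power of $\Lambda$. When the hierarchy is known, the method of [2] avoids our $\Lambda^7$ factor and also has a guarantee for stochastic losses.

**Proof outline of Theorem 1.** The proof has two parts. Both statements below are conditional on the history before the phase, and sums run over the rounds of that phase. First, the trees are good on average.

**Proposition 2.** *Every tier $i$ satisfies $\mathbb E\sum_tW^i_t=O\big(\Lambda^5(V+\Pi/\gamma_i)\big)$.*

The key point is that a class with $m$ members typically contains a witness of rank about $n/m$. Each class therefore costs about the same to discover, whatever its size. Since $\mathcal B^i_t$ is controlled by higher tiers, the order in which alternatives leave it is independent of the ranking of tier $i$.

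Second, a phase is cheap whether or not its trees are good.

**Proposition 3.** *For every fixed $a^*\in\mathcal A$, the expected regret against $a^*$ during a phase with parameter $\Delta$ is at most $2\Lambda^2\Delta$.*

Each alternative is queried at a rate that is a sum of unimodal functions of time. The cost of these queries thus depends only on cumulative losses over intervals. If $a^*$ remains in tier $0$, each tier costs $\tilde O(\beta_i\Delta_i)=\tilde O(\Delta)$. If $a^*$ is discarded, the strategy $x_t$ keeps a lead over it that covers the additional cost.

Together with Proposition 1, the first statement shows that overflow is unlikely once $\Delta\gg\Lambda^5\sqrt{V+\Pi}$. Summing the second statement over phases gives Theorem 1. The details are in Appendices A–C, and Theorem 2 is proved in Appendix D.

## Appendix A. The random trees and their properties

**Lemma A.1.** *Let $r$ be a uniformly random ranking, and let $a\in F\subseteq\mathcal A$ with $|F|=m$. Then $\mathbb E\min_{y\in F}r(y)\le2n/m$, and*
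$$
\mathbb P\big(\text{no }b\in F\text{ has }r(b)\le r(a)/2\big)\le3/m.
$$

*Proof.* The expected minimum equals $(n+1)/(m+1)$. Given $r(a)=p$, the other $m-1$ ranks are sampled without replacement. They all exceed $p/2$ with probability at most $(1-\lfloor p/2\rfloor/n)^{m-1}$. Averaging over $p$ gives at most
$$
\frac1n+2\int_0^1(1-s)^{m-1}\,ds\le\frac3m. \qquad\square
$$

**Lemma A.2.** $\sum_t\operatorname{osc}_t(\mathcal A)^2\le16\Lambda V$.

*Proof.* Let $h=\lceil\log_2n\rceil$. For $p=0,\dots,h-1$, fix a partition attaining $D_{2^p}$ and a representative of each class. Starting from any alternative, move to the representative of the current class in partitions $h-1,h-2,\dots,0$ in turn. All these chains end at the same alternative.

The step through partition $p$ uses one of at most $2^{p+1}$ pairs, each at $d_2$-distance at most $D_{2^p}$. Applying Cauchy–Schwarz along the chains and summing over $t$ gives
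$$
\sum_t\operatorname{osc}_t(\mathcal A)^2\le4h\sum_{p<h}2^{p+1}D_{2^p}^2 .
$$
Since $D_k$ is nonincreasing, $\sum_p2^pD_{2^p}^2\le2V$. $\square$

*Proof of Proposition 2.* Fix tier $i$ and omit its index.

**Step 1: Separating the sets from the ranking.** For the analysis, prolong the phase to the end of the game by ignoring step 6. Whenever a tier has $\sum_a\lambda(a)>2$, shut it down and empty the sets of all tiers below it. This run agrees with the actual one until the phase ends. It therefore suffices to bound $\sum_tW_t$ over the rounds in which tier $i$ operates in the prolonged run.

Baseline queries influence only $\zeta$, $\hat g$, $w$ and $x_t$. In the prolonged run, none of these influences the counters, the trees, $z$, $\lambda$ or the sets.

Let $\mathcal G$ be generated by the private randomness of the tiers above $i$ and by the record of when each of those tiers is called. The whole sequence $(\mathcal B_t)$ is $\mathcal G$-measurable, while $r$ is independent of $\mathcal G$. Given $\mathcal G$ and $r$, tier $i$ is called in any given round with probability at most $\beta_i/(1-\sum_{i'>i}\beta_{i'})\le2\beta_i$. Hence the final counters satisfy
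$$
\mathbb E[X^j(u,y)\mid\mathcal G,r]\le\varepsilon_j^2\Big(\frac1{\mu(y)}+2N_{\varepsilon_j}(u,y)\Big). \tag{3}
$$

**Step 2: From edges to budgets.** Fix $a$, and consider a round in which it draws a candidate. Let $\mathcal E_t$ be its set of candidates with budget $K_t(a)$. For $e=(b,y_1,\dots,y_\Lambda)\in\mathcal E_t$, let $\xi_t(e)$ be the increase during round $t$ of
$$
\sum_j\big(X^j(a,y_j)+X^j(b,y_j)\big).
$$
All the alternatives involved belong to $\mathcal B_t$. Conditionally on the past, the mean of $\xi_t(e)$ is therefore
$$
\bar\xi_t(e)=\sum_j\varepsilon_j^2\Big(\mathbb 1\{|c_t(a)-c_t(y_j)|>\varepsilon_j\}+\mathbb 1\{|c_t(b)-c_t(y_j)|>\varepsilon_j\}\Big).
$$
If $|c_t(a)-c_t(b)|>2\varepsilon_\Lambda$, choose $j$ with $2\varepsilon_j<|c_t(a)-c_t(b)|\le4\varepsilon_j$. By the triangle inequality, one of the two indicators at scale $j$ equals $1$. In all cases,
$$
\big(c_t(a)-c_t(b)\big)^2\le16\,\bar\xi_t(e)+4\varepsilon_\Lambda^2. \tag{4}
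$$

The budget $K_t(a)$ never decreases. While it equals a given $K$, the set $\mathcal E_t$ can only shrink. List the candidates of this period in reverse order of departure. Whenever the $p$-th candidate is present, we have $|\mathcal E_t|\ge p$.

Each increment of a counter equals its initial value. A counter therefore gains at most $K$ in total over the rounds that begin with its value at most $K$. Thus each candidate accumulates $\sum_t\xi_t(e)\le2\Lambda K$ while it is present. There are at most $n^{\Lambda+1}$ candidates, so
$$
\sum_{t:\,K_t(a)=K}\frac1{|\mathcal E_t|}\sum_{e\in\mathcal E_t}\xi_t(e)\le2\Lambda K\sum_{p\le n^{\Lambda+1}}\frac1p=O(\Lambda^3K).
$$
Let $K(a)$ be the last budget used by $a$, or $0$ if it never draws a candidate. Sum over the dyadic budgets and use (4), the uniform choice of candidate, and $nT\varepsilon_\Lambda^2\le1$. The edges drawn from candidates then contribute at most
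$$
4+O(\Lambda^3)\,\mathbb E\sum_aK(a) \tag{5}
$$
to $\mathbb E\sum_tW_t$.

**Step 3: Bounding the budgets.** Condition on $\mathcal G$. Order the alternatives by the time they leave $(\mathcal B_t)$, placing those that never leave last and breaking ties by a fixed rule.

Given a partition, let $F(a)$ consist of $a$ and its classmates that come later in this order. Then $F(a)\subseteq\mathcal B_t$ whenever $a\in\mathcal B_t$. If the partition has at most $k$ classes, then
$$
\sum_a\frac1{|F(a)|}\le k\Lambda. \tag{6}
$$

*Witnesses.* For each $j$, take a partition attaining the minimum in the definition of $\Pi$ at $\varepsilon=\varepsilon_j/2$. Let $y_j(a)$ be the element of $F(a)$ with the smallest rank. Lemma A.1 and (6) give
$$
\mathbb E\sum_a\frac{\varepsilon_j^2}{\mu(y_j(a))}\le\frac{8\Lambda\Pi}\gamma,\qquad
\sum_a\varepsilon_j^2N_{\varepsilon_j/2}(a,y_j(a))\le4\Pi. \tag{7}
$$

*Parents.* Consider the last round $t$ with $a\in\mathcal B_t$ and $\mathcal P_t(a)\ne\varnothing$. Let $b(a)$ be the element of that $\mathcal P_t(a)$ closest to $a$ in $d_2$. If there is no such round, put $b(a)=a$. Since the sets $\mathcal P_t(a)$ shrink, $b(a)$ is eligible whenever $a$ draws a candidate.

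For $0\le s<D_1$, let $\kappa(s)=\#\{k:D_k>s\}\ge1$. There is a partition into at most $\kappa(s)+1\le2\kappa(s)$ classes of $d_2$-diameter at most $s$. For this partition, $d_2(a,b(a))>s$ implies that no $b\in F(a)$ has $r(b)\le r(a)/2$. By Lemma A.1 and (6), the expected number of such $a$ is at most $6\Lambda\kappa(s)$. Hence
$$
\mathbb E\sum_ad_2(a,b(a))^2\le6\Lambda\int_0^{D_1}2s\,\kappa(s)\,ds=6\Lambda V. \tag{8}
$$

The tuple $(b(a),y_1(a),\dots,y_\Lambda(a))$ is determined by $\mathcal G$ and $r$. Whenever $a$ draws, this tuple is a candidate for every budget that dominates its $2\Lambda$ final counters. So $K(a)$ is at most $1$ plus twice the sum of these counters. We also have
$$
N_{\varepsilon}(b,y)\le N_{\varepsilon/2}(a,y)+4d_2(a,b)^2/\varepsilon^2 .
$$
Combining these facts with (3) yields
$$
\mathbb E[K(a)\mid\mathcal G,r]\le1+\sum_{j=1}^\Lambda\Big(\frac{4\varepsilon_j^2}{\mu(y_j(a))}+8\varepsilon_j^2N_{\varepsilon_j/2}(a,y_j(a))+16\,d_2(a,b(a))^2\Big).
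$$
By (7), (8) and $\Pi\ge n^2$, we get $\mathbb E\sum_aK(a)=O(\Lambda^2(V+\Pi/\gamma))$. Thus (5) is $O(\Lambda^5(V+\Pi/\gamma))$.

**Step 4: The remaining edges.** Conditionally on $\mathcal G$, apply Lemma A.1 with $F=\mathcal B_t$. The expected number of $a\in\mathcal B_t$ with $\mathcal P_t(a)=\varnothing$ is at most $3$. Their edges contribute at most $3\sum_t\operatorname{osc}_t(\mathcal A)^2\le48\Lambda V$ in expectation, by Lemma A.2. $\square$

## Appendix B. Auxiliary bounds and results

*Proof of Proposition 1.* Let $\bar c(S)$ be the $q_t$-weighted mean of $c_t$ on $S$. Nested queries at level $\ell$ contribute $\bar c(S_\ell(a))-\bar c(S_{\ell-1}(a))$ to $\mathbb E[z_t(a)]$. Summing over $\ell$ gives $c_t(a)-\bar c(\mathcal B_t)$. Likewise, $\mathbb E[\zeta_t]=\bar c(\mathcal B_t)-\langle x_t,c_t\rangle$. This proves both identities.

The uniform bounds hold because $q_t\ge1/n$ and at most one of $z_t,\zeta_t$ is nonzero. The bound on $\mathbb E[\zeta_t^2]$ follows from $q_t(\mathcal B_t)\ge1/\Lambda$.

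A class $S\in\mathcal S_\ell$ equals $S_\ell(u)$ in a level-$\ell$ query with probability $\gamma q_t(S)$. In that event, $\sum_aq_t(a)z_t(a)^2$ is at most the squared oscillation on the parent of $S$, divided by $\gamma^2q_t(S)$. Each class has at most two children, so
$$
\mathbb E\sum_aq_t(a)z_t(a)^2\le\frac2\gamma\sum_{\ell=0}^{\Lambda-1}\sum_{S\in\mathcal S_\ell}\operatorname{osc}_t(S)^2 .
$$

Two alternatives attaining $\operatorname{osc}_t(S)$ are joined in $\mathcal T_t$ by a path of at most $2\Lambda$ edges. Hence $\operatorname{osc}_t(S)^2$ is at most $2\Lambda$ times the sum of squared differences along that path. For each edge of the path, the subtree below it contains some but not all of $S$.

A subtree is an interval of the preorder, so it can split at most two blocks of $\mathcal S_\ell$. Therefore $\sum_{S\in\mathcal S_\ell}\operatorname{osc}_t(S)^2\le4\Lambda W_t$, which completes the proof. $\square$

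Within a phase, write $G_t(a)=\sum_{s\le t}g_s(a)$ for the lead of the strategies $(x_s)$ over $a$, with $G_0\equiv0$.

**Lemma B.1.** *With probability at least $1-1/T$, the following hold for every round $t$ of the phase, every tier $i$, all $a,b\in\mathcal B^i_t$ and all $0\le s\le t$:*
$$
\Big|\sum_{u\le t}\big(z^i_u(a)-z^i_u(b)\big)-\big(G_t(a)-G_t(b)\big)\Big|\le4\Lambda\Delta_i, \tag{9}
$$
$$
G_t(a)-G_s(a)\ge-4\Lambda\Delta_i. \tag{10}
$$

*Proof.* Set all estimates to zero after the phase ends. Step 6 and the uniform bounds in Proposition 1 give $\lambda^i(a)\le5/2$ and $\sum_t(\zeta_t^i)^2\le\frac54\Delta_i^2$, even after the last update. Since $\log(1+x)\ge x/2$ on $[0,1/4]$,
$$
\sum_tz^i_t(a)^2\le\sum_t\hat g^i_t(a)^2\le\big(2\log(5n/2)+\tfrac54\big)\Delta_i^2\le\Lambda\Delta_i^2. \tag{11}
$$

Let $Y_t$ be one of the four sequences $\pm z^i_t(a)/\Delta_i$ and $\pm\hat g^i_t(a)/\Delta_i$. Let $\bar Y_t$ be its conditional mean given the past. We have $e^{y-y^2}\le1+y$ for $|y|\le1/2$, so $\exp(Y_t-\bar Y_t-Y_t^2)$ has conditional mean at most $1$. Markov's inequality and (11) show that, on any fixed interval of rounds,
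$$
\sum_t(Y_t-\bar Y_t)\le2\Lambda \tag{12}
$$
except with probability at most $e^{-\Lambda}$.

Next, the definition of $x_t$ and the identity $\langle x_t,g_t\rangle=0$ give
$$
\sum_i\sum_{a\in\mathcal B^i_t}\frac{w^i_t(a)g_t(a)}{\Delta_i}=0.
$$
Hence $\mathbb E\sum_{i,a}w^i_t(a)=(\Lambda+1)nt$. All weights are at least $1$. By Markov's inequality and a union bound, (12) holds for all these sequences and intervals, and all weights stay below $e^\Lambda$, except with probability at most
$$
8(\Lambda+1)nT^2e^{-\Lambda}\le1/T.
$$

On this event, (9) follows from (12) and Proposition 1. For (10), the update of $w$ and (11) give
$$
e^\Lambda\ge w^i_{t+1}(a)\ge\prod_{u=s+1}^t\Big(1-\frac{\hat g^i_u(a)}{\Delta_i}\Big)\ge\exp\Big(-\sum_{u=s+1}^t\frac{\hat g^i_u(a)}{\Delta_i}-\Lambda\Big).
$$
Thus $\sum_{u=s+1}^t\hat g^i_u(a)\ge-2\Lambda\Delta_i$, and (12) yields (10). $\square$

## Appendix C. Regret analysis

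**Lemma C.1.** *On the event of Lemma B.1, the following hold in every round $t$ of the phase.*

1. *If $a,b\in\mathcal B^i_t$, then $|G_t(a)-G_t(b)|\le31\Lambda\Delta_i$.*
2. *Every $a\in\mathcal A$ has $G_t(a)\ge-4\Lambda\Delta$.*
3. *If $i\ge1$ and $a\in\mathcal B^i_t\setminus\mathcal B^{i-1}_t$, then $G_t(a)\ge\Lambda\Delta_i$.*

*Proof.* The first claim is trivial if $t=1$. It is also trivial if $i=\Lambda$, because $\Delta_\Lambda\ge T$. Otherwise, both alternatives passed the test of tier $i+1$ in round $t-1$. By (9), their leads then differed by at most $15\Lambda\Delta_{i+1}=30\Lambda\Delta_i$. Round $t$ changes the difference by at most $1$.

We prove the other two claims together by induction on $t$. If $a\in\mathcal B^0_t$, the second claim is (10) with $s=0$.

Otherwise, $a\in\mathcal B^i_t\setminus\mathcal B^{i-1}_t$ for some $i\ge1$. Then $a$ failed the test of tier $i$ in some round $s<t$. By (9), some $b$ had $G_s(a)\ge G_s(b)+7\Lambda\Delta_i$. The induction hypothesis for $b$, followed by (10), gives
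$$
G_t(a)\ge-4\Lambda\Delta+7\Lambda\Delta_i-4\Lambda\Delta_i\ge\Lambda\Delta_i,
$$
where we used $\Delta\le\Delta_i/2$. $\square$

*Proof of Proposition 3.* Let $\tau$ be the last round of the phase. For $a\in\mathcal B^i_t$, define
$$
f^i_t(a)=\gamma_i\big(\Lambda+\tfrac12\big)q^i_t(a),\qquad
h^i_t(a)=\frac12\Big(\sum_{y\in\mathcal B^i_t}\mu^i(y)+|\mathcal B^i_t|\,\mu^i(a)\Big),
$$
and set both to zero for $a\notin\mathcal B^i_t$.

At each level $\ell$, both positions of a nested query have marginal $\gamma_iq^i_t$. Thus $f^i_t(a)$ is the expected share of the round spent on $a$ through nested queries and the first position of baseline queries. Similarly, $h^i_t(a)$ is the share spent through probes. All other plays are drawn from $x_t$. The sum of the conditional expected regrets against $a^*$ is therefore
$$
\mathcal R=-G_\tau(a^*)+\sum_{i,a}\sum_{t\le\tau}\big(f^i_t(a)+h^i_t(a)\big)g_t(a).
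$$
Whether a round belongs to the phase is decided before that round, so the expected regret of the phase equals $\mathbb E[\mathcal R]$.

The sequence $h^i_t(a)$ is nonincreasing in $t$. The sequence $f^i_t(a)$ is nondecreasing until it drops to zero. The $m$-th last alternative to leave the tier has $|\mathcal B^i_t|\ge m$ throughout its stay, so
$$
\sum_a\ \max_{t\le\tau:\,a\in\mathcal B_t^i}q^i_t(a)\le\sum_a\lambda^i_\tau(a)+\frac1\Lambda\sum_{m\le n}\frac1m\le3 .
$$
It follows that
$$
\sum_a\Big(\max_{t\le\tau}f^i_t(a)+\max_{t\le\tau}h^i_t(a)\Big)\le3\gamma_i\big(\Lambda+\tfrac12\big)+\gamma_i\Lambda\le\beta_i. \tag{13}
$$

Now work on the event of Lemma B.1. Let $G=G_\tau(a^*)$, and let $i^*$ be the smallest tier containing $a^*$ in round $\tau$. Write $i\vee i^*=\max\{i,i^*\}$.

If $a\in\mathcal B^i_t$, then both $a$ and $a^*$ lie in $\mathcal B_t^{i\vee i^*}$. Also, (10) gives $G_t(a^*)\le G+4\Lambda\Delta_{i^*}$. By Lemma C.1, for every $s<t$,
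$$
G_t(a)-G_s(a)\le G_t(a^*)+31\Lambda\Delta_{i\vee i^*}+4\Lambda\Delta\le G+39\Lambda\Delta_{i\vee i^*}. \tag{14}
$$
The right-hand side is nonnegative.

Write each of the sequences $f^i_\cdot(a)$ and $h^i_\cdot(a)$ as the integral of the indicators of its superlevel sets. These sets are intervals during which $a$ belongs to tier $i$. Let $\bar\beta=\sum_i\beta_i\le1/40$. Combining (13) and (14), and using $\beta_i\Delta_i=\Delta/80$, we obtain
$$
\mathcal R\le-G+\sum_i\beta_i\big(G+39\Lambda\Delta_{i\vee i^*}\big)
\le-(1-\bar\beta)G+39\bar\beta\Lambda\Delta_{i^*}+\tfrac12\Lambda^2\Delta .
$$

If $i^*\ge1$, then $G\ge\Lambda\Delta_{i^*}$, and the first two terms sum to at most $0$. If $i^*=0$, they sum to at most $5\Lambda\Delta$. In both cases $\mathcal R\le\Lambda^2\Delta$. Since $\mathcal R\le T$ always, the exceptional event adds at most $1$ to the expectation. $\square$

*Proof of Theorem 1.* The running time is dominated by drawing the trees.

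Consider a phase with parameter $\Delta$. The sum $\sum_a\lambda^i_t(a)$ starts at $1$. Since $\lambda_t^i\le q_t^i$ on $\mathcal B^i_t$, Propositions 1 and 2 bound its expected total increase by
$$
\frac{8\Lambda^2}{\gamma_i\Delta_i^2}\,\mathbb E\sum_tW^i_t
=O\Big(\frac{\Lambda^7(V+\Pi)}{(\gamma_i\Delta_i)^2}\Big)
=O\Big(\frac{\Lambda^9(V+\Pi)}{\Delta^2}\Big).
$$
By Proposition 1 and Lemma A.2, the same bound holds for $\mathbb E\sum_t(\zeta^i_t)^2/\Delta_i^2$.

Markov's inequality and a union bound over tiers show that the phase overflows with probability at most $(\Delta_*/\Delta)^2$, where
$$
\Delta_*=C'\Lambda^5\sqrt{V+\Pi}
$$
for an absolute constant $C'$. By (1), we may take $\Delta_*\ge800\Lambda n$.

The phase with parameter $\Delta$ is therefore reached with probability at most $\min\{1,4\Delta_*^2/\Delta^2\}$. Apply Proposition 3 to the best alternative in hindsight, and sum over the geometric sequence of parameters:
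$$
\mathbb E[\operatorname{Reg}(T)]\le\sum_\Delta2\Lambda^2\Delta\min\Big\{1,\frac{4\Delta_*^2}{\Delta^2}\Big\}=O(\Lambda^2\Delta_*). \qquad\square
$$

## Appendix D. Lower bounds and minimax rates

In the two lemmas below, the learner has the stronger protocol stated in Theorem 2. It can simulate ours by paying for one of its two observed alternatives, chosen by a fair coin. As usual, it suffices to give a distribution over loss sequences. We use the bound
$$
\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12-\theta)\big)\le4\theta^2\qquad\text{for }0\le\theta\le\tfrac18 .
$$
The first lemma applies the classical argument of [17] to a packing.

**Lemma D.1.** *Let $\varrho\le1$ be a known pseudometric, and let $1\le k<n\le T$. Every learner has expected regret at least $\operatorname{diam}_k(\varrho)\sqrt{kT}/128$ on some sequence of $\varrho$-Lipschitz losses.*

*Proof.* Let $\sigma=\operatorname{diam}_k(\varrho)/4$, and assume $\sigma>0$. A maximal set of points at mutual distance at least $2\sigma$ has more than $k$ elements. Otherwise, its nearest-point cells would form at most $k$ classes of diameter less than $4\sigma$.

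Choose $k+1$ such points $u_p$. Their open balls $B_p$ of radius $\sigma$ are disjoint. With independent bits $\xi_{t,p}$, set
$$
c_t(a)=\sigma-\max_p\,(1-\xi_{t,p})\big(\sigma-\varrho(a,u_p)\big)_+ .
$$
These losses are $\varrho$-Lipschitz, and each depends on at most one bit.

Under $\mathbb P_0$, all bits are fair. Under $\mathbb P_p$, the bits $\xi_{t,p}$ have mean $\frac12-\theta$, where $\theta=\frac18\sqrt{(k+1)/T}$. Each payment outside $B_p$ then costs at least $\sigma\theta$ in expectation relative to $u_p$.

Let $\phi_p$ be the fraction of payments in $B_p$, and let $T_p$ be the number of rounds with an observation in $B_p$. Then $\sum_p\phi_p\le1$ and $\sum_pT_p\le2T$. The chain rule and Pinsker's inequality give
$$
\mathbb E_p\phi_p\le\mathbb E_0\phi_p+\theta\sqrt{2\,\mathbb E_0T_p}.
$$
Averaging over $p$ bounds the right-hand side by $\frac1{k+1}+2\theta\sqrt{T/(k+1)}\le\frac34$. For some $p$, the regret is thus at least $\sigma\theta T/4$. $\square$

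The second lemma captures the price of not knowing the classes.

**Lemma D.2.** *Let $n\ge48$ and $1\le k<n\le T$. Every learner has expected regret $\Omega\big(\sqrt{n\min\{nk,T\}}\big)$ on some $\{0,1\}$-valued sequence whose alternatives form at most $k+1$ classes with identical losses.*

*Proof.* Set
$$
m=\Big\lfloor\frac{\min\{k,T/n\}}8\Big\rfloor,\qquad T_0=\Big\lfloor\frac{n(m+1)}{12}\Big\rfloor,\qquad\theta=\frac1{8\sqrt{m+1}}.
$$
Then $4(m+1)\le T_0\le T$. All losses are zero after round $T_0$.

Under $\mathbb P_0$, the alternatives receive independent uniform labels in $\{1,\dots,k\}$. In each round up to $T_0$, each label receives an independent fair bit, which is the loss of every alternative with that label.

Say that an alternative is *touched* in a round if it is observed or paid for. Let $E_a$ be the event that $a$ is touched in more than $m$ of the first $T_0$ rounds. At most three alternatives are touched per round, so
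$$
\sum_a\mathbb P_0(E_a)\le\frac{3T_0}{m+1}\le\frac n4.
$$
Fix $a$ with $\mathbb P_0(E_a)\le1/4$. Define $\mathbb P_1$ by replacing the losses of $a$ with independent fair bits. Define $\mathbb P_2$ in the same way, using bits of mean $\frac12-\theta$. Under $\mathbb P_2$, there are at most $k+1$ classes.

The event $E_a$ is decided before the feedback of the $(m+1)$-st round that touches $a$. Call a round a *collision* if $a$ is observed together with another alternative bearing its label. Given the labels, the feedback in a round without a collision has the same law under $\mathbb P_0$ and $\mathbb P_1$. The two runs can thus be coupled to agree until the first collision.

Under $\mathbb P_1$, the label of $a$ is independent of the run and the other labels. A collision therefore occurs in the first $m$ rounds touching $a$ with probability at most $m/k\le1/8$. Hence $\mathbb P_1(E_a)\le3/8$.

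Pinsker's inequality, applied to the history up to the moment $E_a$ is decided, gives
$$
\mathbb P_2(E_a)\le\tfrac38+\theta\sqrt{2m}\le\tfrac58.
$$
Under $\mathbb P_2$, every payment up to round $T_0$ for an alternative other than $a$ costs $\theta$ in expectation. The regret is therefore at least
$$
\tfrac38\,\theta\,(T_0-m)=\Omega\big(n\sqrt{m+1}\big).
$$
The claim follows because $m+1\ge\min\{k,T/n\}/8$. $\square$

*Proof of Theorem 2.*

**(a)** For $k\le n$, the quantities $\min\{k(T+n^2),nT\}$ and $kT+n\min\{nk,T\}$ agree within a factor of $2$. We work with the latter.

For the upper bound, $D_k\le\rho_k\sqrt T$ gives $V\le\Lambda T\max_kk\rho_k^2$. If $\rho_{k+1}\le\varepsilon<\rho_k$, then $\operatorname{diam}_{k+1}(N_\varepsilon)=0$ and $\operatorname{diam}_1(N_\varepsilon)\le T$. The term of $\Pi$ at this $\varepsilon$ is therefore at most
$$
\rho_k^2\min\{n^2(k+1),\,n^2+nT\}\le2\rho_k^2\,n\min\{nk,T\}.
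$$
The term at $\varepsilon=1$ equals $n^2$, which satisfies the same bound with $k=1$. Theorem 1 now applies.

For the lower bound, fix $k<n$. The family contains every sequence with at most $k+1$ classes of identical alternatives and $d_\infty\le\rho_k$. Lemma D.1, applied to $k+1$ classes at mutual distance $\rho_k$, gives $\Omega(\rho_k\sqrt{kT})$. Lemma D.2, with the losses multiplied by $\rho_k$, gives $\Omega(\rho_k\sqrt{n\min\{nk,T\}})$. If $n<48$, the first bound already implies the second.

**(b)** The upper bound follows from Theorem 1 and (1).

For the lower bound, apply Lemma D.1 to $k+1$ classes at mutual distance $\delta_k/\sqrt T$. This gives $\Omega(\max_k\delta_k\sqrt k)$, which accounts for the first term because $\sum_k\delta_k^2\le\Lambda\max_kk\delta_k^2$.

For the second term, let $k^*$ be the largest $k$ with $\delta_k^2\ge nk$. Then $1\le k^*<n$, and evaluating at $k^*+1$ shows that
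$$
\min_k\{n^2k+n\delta_k^2\}\le4n^2k^*.
$$
Apply Lemma D.2 with $k=k^*$ and horizon $nk^*\le T$, and set all later losses to zero. The resulting sequences have at most $k^*+1$ classes and satisfy $d_2\le\sqrt{nk^*}\le\delta_{k^*}$, so they belong to the family. They force regret $\Omega(n\sqrt{k^*})$. If $n<48$, then $n^2k^*\le48\delta_1^2$, and the first bound suffices.

**(c)** The upper bound is part (a) with $\rho_k=\operatorname{diam}_k(\varrho)$ and $T\ge n^2$. The lower bound is Lemma D.1. $\square$
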